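# AN EXACT LAYERED ALGORITHM FOR THE FEASIBLE $P_*(\kappa)$-MATRIX LINEAR COMPLEMENTARITY PROBLEM WITH COMPLEXITY DEPENDING ONLY ON $n$, $\kappa$ AND THE PRINCIPAL MINORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a layered interior point algorithm that solves every feasible $P_*(\kappa)$-matrix linear complementarity problem (LCP) of order $n$ exactly, in real arithmetic, when $\kappa$ is known. No starting point is needed. The iteration complexity is $O(\min\{(\kappa+1)^{3/4}n^{1/2},(\kappa+1)^{1/2}n\}\Lambda)$, where an iteration solves $O(\log(\kappa+2))$ linear systems with one matrix. The total computational complexity is $O((\kappa+1)n^3\Lambda)$. Here $\Lambda=n\log(2n(\kappa+1)\omega^*)$ takes the place of the data size, and $\omega^*$ is the largest ratio of two neighbouring nonzero principal minors under the best diagonal scaling. Neither the right-hand side nor the non-principal minors appear in the bounds.

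*Key words:* linear complementarity problem, $P_*(\kappa)$-matrix, principal minor, layered algorithm

## 1. Introduction

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, the LCP asks for $x,s\in\Re^n$ with

$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0. \tag{1}$$

It is *feasible* if the first two conditions can be met. Throughout, $M$ is a $P_*(\kappa)$-matrix for a known $\kappa\ge0$, that is,

$$u^TMu+4\kappa\sum_i\max\{u_i(Mu)_i,0\}\ge0\qquad\text{for all }u\in\Re^n .$$

Such a matrix has nonnegative principal minors [10] and is sufficient [14]. Hence (1) is solvable whenever it is feasible [1].

For rational data of size $L$, Kojima et al. [10] solved (1) in $O((\kappa+1)\sqrt nL)$ iterations. Wang, Huang and Zhou [16] combined a Dikin-type direction with high-order correctors and rank-one updating. Starting from a well-centred interior point, they gave the same iteration bound asymptotically, with a total of $O((\kappa+1)n^3L)$ operations. Recently Ma, Végh and Vladu [11] reduced the number of linear systems to $O(\min\{(\kappa+1)\sqrt n,\sqrt{\kappa+1}\,n^{9/8}\}(L+\log(\kappa+2)))$. All these bounds depend on $q$ through $L$.

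For linear programming, Tardos [13] removed the dependence on the right-hand side and the costs; see also the rounding method of [7]. Her theorem has been extended to strictly convex [8] and to separable convex [2] quadratic programs. For real data, Vavasis and Ye [15] obtained $O(n^{3.5}\log(n\chi))$ iterations, where the circuit imbalance $\chi$ is the largest absolute entry of any simplex tableau. Dadush et al. [3] improved this to $O(n^{2.5}\log n\log(n\chi^*))$, where $\chi^*$ is the infimum of $\chi$ over column scalings. Dadush, Natura and Végh [4] solved a linear program with $m$ equations by $O(mn)$ calls to an approximate solver. A strongly polynomial algorithm for linear programming, of much higher degree, is announced in [17].

In this paper we show that $O(n)$ approximate solves suffice for every feasible $P_*(\kappa)$-matrix LCP. Moreover, their accuracy need only reflect $n$, $\kappa$ and the *principal* minors. With the empty minor equal to 1, put

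$$\omega(M)=\max\left\{\frac{\det M_{II}}{\det M_{JJ}}:\ \det M_{JJ}\ne0,\ |I\triangle J|\le2\right\},\qquad \omega^*=\inf_D\omega(DMD),$$

where $D$ ranges over positive diagonal matrices. Put also

$$N=\min\{(\kappa+1)^{3/4}n^{1/2},\ (\kappa+1)^{1/2}n\}.$$

We find an exact solution in $O(N\Lambda)$ iterations, each with $O(\log(\kappa+2))$ correctors, and in $O((\kappa+1)n^3\Lambda)$ operations. This holds for each of the following values of $\Lambda$.

- If a bound $\bar\omega\ge\omega(M)$ is given, then $\Lambda=(K+1)\log(2n(\kappa+1)\bar\omega)$, where $K\le n$ counts the orders of magnitude that occur in the computed solution (Theorems 1 and 2). For rational data this yields $\Lambda=O(L+\log(\kappa+1))$.
- Without such a bound, $\Lambda=n\log(2n(\kappa+1)\omega^*)$ (Theorem 3).

We count arithmetic operations, square roots and comparisons on real numbers, not bit operations. The method is path following rather than affine scaling. Neither an interior point nor strict complementarity is assumed.

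The number $\omega^*$ can be much smaller than the number $\chi^*$ of $[-M\ \ I]$. Each ratio in $\omega(M)$ is, up to sign, a minor of order at most two of a tableau, so $\omega^*\le2(\chi^*)^2$. There is no converse bound. For symmetric positive definite $M$, interlacing shows that $\omega^*$ is at most the spectral condition number. Hence

$$M=\begin{pmatrix}4I&E\\E&4I\end{pmatrix},\qquad E=\begin{pmatrix}1&1\\1&1+\varepsilon\end{pmatrix},\qquad0<\varepsilon\le1,$$

has $\omega^*\le7$. But $\chi^*\ge\varepsilon^{-1/2}$, because the scale-invariant number $E_{12}E_{21}/\det E$ is, up to sign, a product of two tableau entries.

Layers come from [15], and the use of proximity with approximate solves from [4, 13]. Our layers differ in that each is advanced at its own scale, and all are advanced at once. Other borrowed ideas are credited where they occur.

## 2. A Layered Algorithm

Operations on vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We assume that (1) is feasible and that $\bar\omega\ge\omega(M)$ is given. Put

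$$h=\sqrt{1+4\kappa},\qquad\rho=2h\bar\omega,\qquad\lambda=16nh^2\bar\omega,\qquad\Gamma=\lambda^5,\qquad R=\lambda\Gamma^5 .$$

Thus $\lambda\ge16$ and $\lambda\ge8n\rho$.

Write $z=(x,s)$ and $H=[-M\ \ I]$, so that the equations read $Hz=q$. The index complementary to $i$ is denoted by $i'$. A subspace of half the ambient dimension is a *$\kappa$-space* if all its vectors satisfy

$$\sum v_iv_{i'}+4\kappa\sum\max\{v_iv_{i'},0\}\ge0, \tag{2}$$

where the sums run over the pairs $\{i,i'\}$. In particular, $\ker H$ is a $\kappa$-space.

A *basis* is a set $B$ of $n$ indices with $H_B$ nonsingular. Its *tableau* is $H_B^{-1}H$, with rows indexed by $B$. It is *complementary* if it contains one index of each pair. A *basic solution* is a solution of the LCP whose support indexes independent columns.

The algorithm keeps a *symmetric numbering* of the indices, meaning $i'=2n+1-i$. It also keeps numbers $\theta_1\ge\dots\ge\theta_{2n}\ge\theta_{2n+1}=0$, which will be upper bounds on every basic solution. Let $B$ be the *greedy basis*, obtained by scanning the columns in order and keeping those independent of their predecessors. Let $T$ be its tableau. Let $\bar z$ equal $H_B^{-1}q$ on $B$ and zero elsewhere. Then $T_{ij}=0$ for $j<i$.

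A *layering* is a partition of $\{1,\dots,2n\}$ into intervals, called layers, that is invariant under $i\mapsto i'$. Given a layering, $T^\circ$ is obtained from $T$ by setting to zero each $T_{ij}$ with $i$ and $j$ in different layers.

**Procedure P (path following).** The input is $T^\circ$ and a vector $f\in\Re^{2n}$. Lemma 1 shows that $B$ is complementary. So the system $T^\circ v=T^\circ f$ has the form $s=\bar Mx+\bar q$, where $s$ now stands for the coordinates in $B$ and $x$ for their partners. As in [10], we enlarge it to order $m=2n$:

$$\hat x=\binom xp,\qquad \hat s=\hat M\hat x+\binom{\bar q}{\Omega e},\qquad \hat M=\begin{pmatrix}\bar M&I\\-I&0\end{pmatrix},\qquad\Omega=\lambda^{30}.$$

Put $\psi=\min\{\sqrt m,\sqrt h\}$, $\eta=10^{-3}/h$, $\delta=10^{-6}/(h\psi)$ and $r=\lceil\log_24h\rceil$. Start from $x=\Omega e/2$, $p=\Omega^2e$, $\mu=\Omega^3/2$. An *iteration* consists of the following steps.

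P1: Choose $d>0$ with $(1+\eta)^{-1}\le\hat x_i/(d_i^2\hat s_i)\le1+\eta$ for all $i$.

P2: Do the following $r$ times. Compute

$$\xi=\frac{\hat x/d+d\hat s}{2\sqrt\mu},\qquad u=\frac{\hat x/d-d\hat s}{2\sqrt\mu},$$

and add to $(\hat x,\hat s)$ the solution of

$$\Delta s=\hat M\Delta x,\qquad \Delta x/d+d\,\Delta s=2\sqrt\mu\left(\sqrt{e+u^2}-\xi\right). \tag{3}$$

P3: Divide $\mu$ by $1+\delta/(2\sqrt m)$. If $\mu>2\lambda^6$, go to P1. Otherwise return $w=(x,\bar Mx+\bar q)$ and $y=w+(0,p)$.

**Procedure L (layer step).** The input is a layering.

L1: For each layer $A$, with the convention $0/0=0$, put

$$\sigma_A=\max\{\theta_{\max A+1},\ \|\bar z_A\|_\infty/R\},\qquad f_A=\bar z_A/\sigma_A+\lambda e.$$

L2: Call Procedure P. For each layer $A$ and each $i\in A$ with $y_i\le y_{i'}$, set $\theta_i:=\min\{\theta_i,\Gamma\sigma_A\}$.

L3: From each pair take an index with the smaller bound. Number these indices $n+1,\dots,2n$ in nonincreasing order of their bounds, and number their partners symmetrically. For $i\le n$ set $\theta_i:=\max_{i\le j\le n}\theta_j$. Recompute $B$, $T$ and $\bar z$.

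To choose the layerings, define for $\beta,\gamma\ge0$

$$A(\beta,\gamma)=\{i:\theta_i>\beta,\ \theta_{i'}>\gamma\},\qquad G(\gamma)=\max\{|\bar z_i|/R:\theta_{i'}>\gamma\},$$

where an empty maximum is zero. The set $A(\beta,\gamma)$ is an interval, and its mirror image is $A(\gamma,\beta)$. We call $(\beta,\gamma)$ *clear* if $A(\beta,\gamma)=\emptyset$, and *admissible* if $G(\gamma)\le\beta$ and $G(\beta)\le\gamma$. Both properties are symmetric and persist when $\beta$ or $\gamma$ increases. Admissibility is equivalent to

$$\gamma\ge\varphi(\beta):=\max\big\{G(\beta),\ \max\{\theta_{i'}:|\bar z_i|/R>\beta\}\big\},$$

and $\varphi$ is nonincreasing.

The algorithm is the following.

**Step 0:** Take any symmetric numbering and set $\theta_i:=\lambda\|q\|_\infty$ for $i\le 2n$.

**Step 1:** If $\theta_{n+1}=0$, go to Step 4.

**Step 2:** Let $\beta_0=\gamma_0$ be the least $\beta\ge0$ with $G(\beta)\le\beta$. For $k=0,1,\dots$ put

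$$A_k=A(\beta_k,\gamma_k),\qquad\bar\beta_k=\max\Big\{\beta_k,\max_{i\in A_k}\theta_i\Big\},\qquad\bar\gamma_k=\varphi(\bar\beta_k).$$

Let $\beta_{k+1}$ be the least $\beta\ge\bar\beta_k$ for which $(\beta,\varphi(\beta))$ is not clear, and put $\gamma_{k+1}=\varphi(\beta_{k+1})$. The sequence ends when there is no such $\beta$. Call Procedure L with the nonempty $A_k$, their mirror images, and singletons elsewhere.

**Step 3:** Using the updated $\theta$ and $G$, put for each $k$

$$\beta_k^+=\max\{\Gamma\beta_k,G(\Gamma\bar\gamma_k)\},\qquad\gamma_k^+=\max\{\Gamma\bar\gamma_k,G(\Gamma\beta_k)\}.$$

Call Procedure L with the nonempty $A(\beta_k^+,\gamma_k^+)$, their mirror images, and singletons elsewhere. Go to Step 1.

**Step 4:** Take the layering $A=\{1,\dots,n\}$, $A'=\{n+1,\dots,2n\}$. Set $J:=B\cap A$.

**Step 5:** Let $\zeta$ be the solution of $H_A\zeta=q$ supported on $J$. If $\zeta\ge0$, return $(\zeta,0)$. Otherwise put

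$$\nu=-\min_j\zeta_j,\qquad\varepsilon=\nu/\lambda^2,\qquad f_A=\min\{\zeta,\lambda\nu e\}/\varepsilon,\qquad f_{A'}=0.$$

Call Procedure P and put $\tilde\zeta=\zeta+\varepsilon(w_A-f_A+e)$.

**Step 6:** Take in turn each $j\in A$ that is outside $J$ at the start of this step. Decrease $\tilde\zeta_j$ towards zero, adjusting $\tilde\zeta_J$ to keep $H_A\tilde\zeta$ fixed. If a coordinate in $J$ would become negative, stop when it is zero and exchange it with $j$ in $J$. After the last $j$, go to Step 5.

The minima in Step 2 are attained among $0$, the $\theta_i$ and the $|\bar z_i|/R$, because the step functions involved are right-continuous. Lemma 6 verifies that Steps 2 and 3 produce layerings.

We shall use the following form of (2). In a $\kappa$-space choose one index $i$ of each pair and a vector $d>0$. Put $\xi_i=(v_i/d_i+d_iv_{i'})/2$ and $u_i=(v_i/d_i-d_iv_{i'})/2$. Then $v_iv_{i'}=\xi_i^2-u_i^2$, so

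$$\|u\|^2-\|\xi\|^2\le4\kappa\sum_i\max\{\xi_i^2-u_i^2,0\}. \tag{4}$$

Hence $v\mapsto\xi$ is bijective, and

$$u=C\xi\quad\text{for a matrix } C \text{ with }\|C\|\le h. \tag{5}$$

Call an $n\times2n$ matrix *tame* if its kernel is a $\kappa$-space and all entries of its complementary tableaux have absolute value at most $\rho$.

**Lemma 1.** *The matrix $H$ is tame. Every tame matrix, with kernel $V$, has the following properties.*

(i) *For every symmetric numbering the greedy basis is complementary, and $T^\circ$ is tame for every layering.*

(ii) *If $f+V$ contains a nonnegative vector, then the LCP on $f+V$ has a basic solution. Every basic solution $z$ satisfies $\|z\|_\infty\le\lambda\|f\|_\infty$.*

*Proof.* A complementary tableau of $H$ represents $\ker H$ as the graph of a $P_*(\kappa)$-matrix. By Cramer's rule, the principal minors of order one or two of this matrix are at most $\bar\omega$. Let $S$ be a principal submatrix of order two. Apply (5) to its graph with $d=e$, so that $C=2(I+S)^{-1}-I$. This gives

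$$2|S_{12}|\le h\det(I+S)\le h(1+3\bar\omega),$$

and likewise for $S_{21}$. So $H$ is tame.

(i) Let $k(i)$ be the position of the layer containing $i$. For $\tau>0$, the kernel of the matrix $(\tau^{k(j)-k(i)}T_{ij})$ arises from $V$ by dividing each $v_j$ by $\tau^{k(j)}$. It is a $\kappa$-space, because $k(j)+k(j')$ is constant. These matrices have the identity in the columns $B$ and tend to $T^\circ$ as $\tau\to0$. So $\ker T^\circ$ is a $\kappa$-space.

For singleton layers this kernel is $\{v:v_B=0\}$. By (2), $B$ must then meet every pair, so it is complementary.

For a general layering let $B_1$ be a complementary basis of $T^\circ$. Then $T_{B_1}$ is block triangular with nonsingular diagonal blocks. So $B_1$ is a basis of $T$, and its tableau for $T^\circ$ consists of the diagonal blocks of its tableau for $T$. Thus $T^\circ$ is tame.

(ii) By (i), the problem can be written in the form (1) with a $P_*(\kappa)$-matrix. It is feasible and hence solvable. A solution of minimal support is basic. Given a basic solution $z$, choose a symmetric numbering that starts with its support. The greedy basis contains the support, so $z_B=Tf$ and $\|z\|_\infty\le2n\rho\|f\|_\infty$. ∎

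## 3. The Iteration Complexity

For $z\ge0$, let $K(z)$ be the number of intervals $(\lambda^{k-1},\lambda^k]$, $k\in\mathbb Z$, that contain an entry of $z$. For a solution of (1), $K(z)\le n$.

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix, let (1) be feasible, and let $\bar\omega\ge\omega(M)$. The algorithm returns an exact basic solution $z$. With $K=K(z)$, it calls Procedure P $O(K+1)$ times and performs $O(N(K+1)\log\lambda)$ iterations in all.*

The proof uses six lemmas. The first two concern Procedure P. The weighted norm below follows an idea of Ma, Végh and Vladu [11], and rests on this theorem of Rump [12] (see also [11, Theorem 2.10]):

> Let $Z$ be a real square matrix. Suppose that, for every diagonal $S$ with entries $\pm1$, all real eigenvalues of $SZ$ have modulus at most $t$. Then $|Z_{i_1i_2}Z_{i_2i_3}\cdots Z_{i_li_1}|\le((3+2\sqrt2)t)^l$ for all distinct $i_1,\dots,i_l$.

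**Lemma 2.** *Let $C$ in (5) have order $m$. There is a norm $\|\cdot\|_*\ge\|\cdot\|$ such that, for all vectors $\xi,g,v$,*

$$\|C\xi\|_*\le144h\|\xi\|,\qquad\|C(gv)\|_*\le156\psi\|g\|\,\|v\|_* .$$

*Proof.* For unit vectors $a,b$ let

$$Z=\begin{pmatrix}C&Cb\\a^TC/h&a^TCb/h\end{pmatrix}.$$

Suppose $SZ(v,\alpha)=t(v,\alpha)$ with $t$ real and $|t|>2$. Put $\xi=v+\alpha b$ and $u=C\xi$. Then $|u_i|=|tv_i|$, so $\xi_i^2\le u_i^2/2+2\alpha^2b_i^2$. By (4), $\|u\|\le2h|\alpha|$. But $|a^Tu|=h|t\alpha|$, so $\alpha=0$, $u=0$ and $v=0$. By Rump's theorem, every cyclic product of $l$ entries of $Z$ therefore has modulus at most $12^l$.

Let $\pi_i$ be the maximum of

$$12^{-l}\,\|Ce_{i_l}\|\,|C_{i_li_{l-1}}\cdots C_{i_1i_0}|$$

over all sequences $i=i_0,\dots,i_l$ with $l\ge0$, where $e_j$ is the $j$th unit vector. Deleting a cycle does not decrease this expression, so the maximum is attained at distinct indices. By definition, $\|Ce_i\|\le\pi_i$ and $\pi_j|C_{ji}|\le12\pi_i$. Close a maximizing sequence through the last index of $Z$, taking $a$ parallel to $Ce_{i_l}$. This gives $\pi_i|(Cb)_i|\le144h$.

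Put $\|v\|_*=\max\{\|v\|,\|\pi v\|_\infty\}$. The first inequality of the lemma follows, and so do

$$\|C(gv)\|_*\le144h\|g\|_\infty\|v\|_*,\qquad\|C(gv)\|_*\le12\|g\|_1\|v\|_*. \tag{6}$$

If $\psi=\sqrt m$, use $\|g\|_1\le\sqrt m\|g\|$. Otherwise split off the entries of $g$ with modulus above $\|g\|/\sqrt h$. They have $\ell_1$-norm at most $\sqrt h\|g\|$. Apply the second bound in (6) to them and the first bound to the rest. ∎

**Lemma 3.** *Suppose that $\|f\|_\infty\le\lambda^{27}$ and that $f+\ker T^\circ$ contains a nonnegative vector. Procedure P stops after $O(N\log\lambda)$ iterations, and its output satisfies*

$$w\in f+\ker T^\circ,\quad\|w\|_\infty\le\lambda^{31},\quad y>0,\quad0\le y-w\le e,\quad\lambda^6\le y_iy_{i'}\le4\lambda^6. \tag{7}$$

*Proof.* Passing from $\bar M$ to $\hat M$ splits each product in (2) into two products with the same sum. So $\hat M$ is a $P_*(\kappa)$-matrix. By Lemma 1, $\|\bar Mx+\bar q\|_\infty\le\lambda\Omega$ whenever $0\le x\le\Omega e$. Hence the starting point satisfies

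$$(\hat x,\hat s)>0,\qquad\|\hat x\hat s/\mu-e\|\le\delta. \tag{8}$$

We show that an iteration preserves (8). Let $(\xi^j,u^j)$ be the values after $j$ correctors. From P1, (8) and $\hat x\hat s/\mu=\xi^2-u^2$ we get

$$\|u^0\|_\infty\le\eta,\qquad\Big\|\sqrt{e+(u^0)^2}-\xi^0\Big\|\le\delta.$$

By (3) and (5),

$$\xi^{j+1}=\sqrt{e+(u^j)^2},\qquad u^{j+1}-u^j=C(\xi^{j+1}-\xi^j).$$

We claim that for $j\ge1$

$$\|u^j-u^{j-1}\|_*\le288h\delta\,2^{-j},\qquad\text{and hence}\qquad\|u^j-u^0\|\le288h\delta. \tag{9}$$

Lemma 2 gives this for $j=1$. For $j\ge1$ we have

$$\xi^{j+1}-\xi^j=g\,(u^j-u^{j-1}),\qquad g=\frac{u^j+u^{j-1}}{\xi^{j+1}+\xi^j}.$$

The denominators are at least 2. By induction, $g=g^1+g^2$ with $\|g^1\|_\infty\le\eta$ and $\|g^2\|\le288h\delta$. By (6) and Lemma 2, the next difference is smaller by the factor $144h\eta+156\cdot288\,\psi h\delta<1/2$. This proves (9).

It follows that $\|u^j\|_\infty<0.0013$ for all $j$. Since $\xi^r\ge e$, the new point is positive. It satisfies

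$$\|\hat x\hat s/\mu-e\|=\|(u^{r-1})^2-(u^r)^2\|\le h\delta2^{-r}\le\delta/4,$$

so (8) holds again after P3. The number of iterations is $O(\sqrt m\,\delta^{-1}\log\lambda)=O(N\log\lambda)$.

All of (7) now follows except $p\le e$. Lemma 1(ii) gives a solution $x^\circ\le\lambda^{28}e$ of the LCP with data $\bar M,\bar q$. Together with $p^\circ=0$ it solves the enlarged LCP. Apply (2) to the difference between the final point and this solution. Each product of the difference is at most $\hat x_i\hat s_i$, so

$$\tfrac12\Omega\|p\|_1\le p^T(\Omega e-x^\circ)\le h^2\hat x^T\hat s\le\lambda^7.$$

Thus $p\le e$. ∎

The next lemma is the proximity result that allows the non-principal minors to be ignored. Its determinant expansion is modelled on Dikin's argument for weighted least squares [5].

**Lemma 4.** *Let $v$ lie in the kernel of a tame matrix $Q$, and let $\alpha,\nu>0$. Suppose that every pair satisfies*

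$$\min\{|v_i|,|v_{i'}|\}\le\alpha\qquad\text{or}\qquad v_iv_{i'}\le\nu.$$

*Then every pair satisfies*

$$\min\{|v_i|,|v_{i'}|\}\le\lambda\alpha\qquad\text{or}\qquad|v_iv_{i'}|\le\lambda\nu.$$

*Proof.* Name the pairs $\{i,i'\}$, $i=1,\dots,n$, so that $|v_{i'}|\le|v_i|$. Let $c\in(0,1]^n$. By (5) with $d=c^{-1/2}$, each $b\in\Re^n$ determines a unique $t\in\ker Q$ with $c_it_i+t_{i'}=b_i$ for all $i$, and

$$\sqrt{c_i}\,|t_i|\le h\,\|b/\sqrt c\|. \tag{10}$$

We claim that also

$$c_i|t_i|\le\rho\|b\|_1. \tag{11}$$

It suffices to treat $b=e_j$. Then $\sum_k(Q_k-c_kQ_{k'})t_k=-Q_{j'}$, where $Q_k$ is the $k$th column. The determinant $\Delta$ of this system is multi-affine in $c$, and by (5) it does not vanish for any $c>0$. Each of its monomials dominates for a suitable $c>0$, so all nonzero coefficients have the same sign. Writing $c^F=\prod_{k:\,k'\in F}c_k$, we obtain

$$|\Delta|=\sum_{B\text{ complementary}}c^B|\det Q_B|.$$

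For $i=j$, Cramer's rule bounds $c_i|t_i\Delta|$ by the part of this sum with $i'\in B$. For $i\ne j$ it gives

$$|t_i\Delta|\le\sum_Fc^F|\det Q_{F\cup\{j'\}}|.$$

Here $F$ ranges over the sets that contain $j$ and consist of one index from each pair other than $\{i,i'\}$.

Consider a nonzero term, so that $F$ is independent. The columns $Q_i$ and $Q_{i'}$ cannot both lie in the span of $Q_F$. Otherwise some kernel vector supported on $F\cup\{i,i'\}$ would have the entries $1,-1$ at $i,i'$, contrary to (2). Hence $F\cup\{i\}$ or $F\cup\{i'\}$ is a complementary basis $B$. By tameness,

$$c_ic^F|\det Q_{F\cup\{j'\}}|\le\rho\,c^B|\det Q_B|.$$

Distinct sets $F$ give distinct bases $B$, and (11) follows.

Now take $t=v$. If $v_{i'}\ne0$, choose $c_i=|v_{i'}/v_i|$. Then $b_i=0$ if $v_iv_{i'}<0$, and $b_i=2v_{i'}$ otherwise. If $v_{i'}=0$, choose $c_i$ so small that $|b_i|\le2\alpha$. By hypothesis, every $i$ now has $|b_i|\le2\alpha$ or $b_i^2/c_i\le4\nu$. Split $b$ accordingly, and apply (11) and (10) to the two parts:

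$$c_i|v_i|\le2n\rho\alpha+2h\sqrt{c_in\nu}.$$

If $|v_{i'}|>\lambda\alpha$, the first term on the right is at most half of the left side. Then $|v_iv_{i'}|=c_iv_i^2\le16nh^2\nu\le\lambda\nu$. ∎

In the next three lemmas, $z^*$ is an arbitrary basic solution of (1).

**Lemma 5.** *We have $z^*\le\theta$ throughout, and every call of Procedure P in L2 satisfies the hypotheses of Lemma 3. Clear pairs $(\beta,\gamma)$ remain clear. If $(\beta,\gamma)$ is admissible and $A(\beta,\gamma)$ is a layer, then $(\Gamma\beta,\Gamma\gamma)$ is clear after Procedure L.*

*Proof.* Initially $z^*\le\theta$, by Lemma 1(ii) with $f=(0,q)$. Assume this holds before a call of Procedure L. In the following argument, replace every zero $\sigma_A$ by an arbitrary positive number. This does not change $f$.

Put $\hat z_A=z_A^*/\sigma_A$ for each layer. For $i\in B\cap A$,

$$\bar z_i=\sum_{j\in A}T_{ij}z_j^*+\sum_{j>\max A}T_{ij}z_j^*,$$

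and the last sum has modulus at most $\lambda\sigma_A$. Hence $f+\ker T^\circ$ contains a vector between $\hat z$ and $\hat z+2\lambda e$. Also $\|f\|_\infty\le R+\lambda\le\lambda^{27}$, so Lemma 3 applies. Subtracting $w$ from that vector gives $v\in\ker T^\circ$ with

$$\hat z-y\le v\le\hat z-y+3\lambda e.$$

Since $\hat z_i\hat z_{i'}=0$, the numbers $v_i$ and $v_{i'}$ cannot both exceed $3\lambda$. If both are negative, their product is at most $y_iy_{i'}\le4\lambda^6$. So Lemma 4 applies with $\alpha=3\lambda$ and $\nu=4\lambda^6$.

Suppose that $y_i\le y_{i'}$ and $\hat z_i>\Gamma$. Then $y_i\le2\lambda^3$, $y_{i'}\ge\lambda^3$ and $\hat z_{i'}=0$. Therefore

$$v_i>\lambda^5/2,\qquad-v_{i'}>\lambda^3/2>3\lambda^2,\qquad|v_iv_{i'}|>4\lambda^7,$$

contrary to Lemma 4. So $y_i\le y_{i'}$ implies $z_i^*\le\Gamma\sigma_A$. Letting the substituted numbers tend to zero, we see that L2 preserves $z^*\le\theta$.

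Step L3 only raises bounds. It replaces $(\theta_i,\theta_{i'})$ by $(\theta_j,\theta_{i'})$ for some $i\le j\le n$, and $\theta_{i'}\le\theta_{j'}$. Hence clear pairs remain clear.

Finally, let $A=A(\beta,\gamma)$ be a layer with $(\beta,\gamma)$ admissible. Then $\theta_{\max A+1}\le\beta$ and $\|\bar z_A\|_\infty/R\le G(\gamma)\le\beta$. So $\sigma_A\le\beta$, and symmetrically $\sigma_{A'}\le\gamma$. After L2, each $i\in A$ has $\theta_i\le\Gamma\beta$ or $\theta_{i'}\le\Gamma\gamma$. The indices outside $A$ satisfied this already. ∎

**Lemma 6.** *Steps 2 and 3 produce layerings, and each is executed at most $12K(z^*)+1$ times.*

*Proof.* In Step 2 we have $A_k\subseteq\{i:\beta_k<\theta_i\le\bar\beta_k\}$ and $\bar\beta_k\le\beta_{k+1}$, so the $A_k$ are disjoint. The set $A_0$ is its own mirror image, and it contains every $i>n$ with $\theta_i>\beta_0$. The other $A_k$ therefore lie in $\{1,\dots,n\}$, and we obtain a layering.

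The pair $(\bar\beta_k,\bar\gamma_k)$ is either clear or equal to $(\beta_{k+1},\gamma_{k+1})$. By Lemma 5, after Step 2

$$(\Gamma\beta_k,\Gamma\gamma_k)\ \text{ and }\ (\Gamma\bar\beta_k,\Gamma\bar\gamma_k)\ \text{ are clear for all }k. \tag{12}$$

Consequently $A(\beta_k^+,\gamma_k^+)\subseteq\{i:\Gamma\beta_k<\theta_i\le\Gamma\bar\beta_k\}$, so these sets are disjoint. They lie in $\{1,\dots,n\}$ because $(\Gamma\beta_0,\Gamma\beta_0)$ is clear. Thus Step 3 also produces a layering. Since $G$ is nonincreasing, each $(\beta_k^+,\gamma_k^+)$ is admissible.

To measure progress we use a list of scales that the algorithm does not know. Collect the numbers $\Gamma^{\lceil\log_\Gamma z_j^*\rceil-l}$ with $z_j^*>0$ and $l=0,\dots,5$. At most $6K(z^*)$ of them are distinct. List these as $\tau_1>\tau_2>\cdots$, continue the list with zeros, and put $\tau_a=\infty$ for $a\le0$. For every integer $a$,

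$$\Gamma\tau_{a+1}\le\tau_a,\qquad\text{and}\qquad z_j^*\le\tau_a\ \Longrightarrow\ z_j^*\le\Gamma^5\tau_{a+5}.$$

The triangular form of $T$ gives $|\bar z_i|\le\lambda\max_{j\ge i}z_j^*$, and $\{i:\theta_{i'}>\gamma\}$ is a final segment of the indices. Since $z^*\le\theta$, we have at all times

$$(\tau_a,\gamma)\text{ clear}\ \Longrightarrow\ G(\gamma)\le\tau_{a+5}. \tag{13}$$

Let $(\mathrm I_t)$ be the statement that $(\tau_a,\tau_b)$ is clear whenever $a+b\le t$. The statement $(\mathrm I_1)$ is trivial. We show that one execution of Steps 2 and 3 turns $(\mathrm I_t)$ into $(\mathrm I_{t+1})$.

Let $a+b=t+1$ with $1\le a\le b$. Put $\beta=\tau_{a+2}$ and $\gamma=\tau_{b+2}$. Before Step 2,

$$(\tau_{a-3},\gamma)\ \text{ and }\ (\beta,\tau_{b-3})\ \text{ are clear}. \tag{14}$$

By (13), $(\beta,\gamma)$ is admissible. In particular $G(\beta)\le\gamma\le\beta$, so $\beta_0\le\beta$. Let $k$ be the last index with $\beta_k\le\beta$. If $(\beta,\gamma)$ is clear, there is nothing to prove. If $\gamma_k\le\gamma$, then (12) shows that $(\tau_a,\tau_b)$ becomes clear.

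In the remaining case $(\beta,\varphi(\beta))$ is not clear, so the choice of $k$ forces $\bar\beta_k>\beta$. Some $i\in A_k$ then has $\theta_i=\bar\beta_k>\beta$ and $\theta_{i'}>\gamma_k>\gamma$. By (14) and the monotonicity of $\varphi$,

$$\bar\beta_k\le\tau_{a-3},\qquad\gamma_k\le\tau_{b-3},\qquad\bar\gamma_k\le\gamma.$$

By (12), the pairs $(\tau_{a-4},\Gamma\bar\gamma_k)$ and $(\tau_{b-4},\Gamma\beta_k)$ are clear after Step 2. Applying (13) to the updated $G$ gives

$$G(\Gamma\bar\gamma_k)\le\tau_{a+1},\qquad G(\Gamma\beta_k)\le\tau_{b+1}.$$

Hence $\beta_k^+\le\tau_{a+1}$ and $\gamma_k^+\le\tau_{b+1}$. By Lemma 5, $(\tau_a,\tau_b)$ is clear after Step 3.

For $t=12K(z^*)+2$, the statement $(\mathrm I_t)$ implies that $(0,0)$ is clear, that is, $\theta_{n+1}=0$. ∎

**Lemma 7.** *Steps 4–6 return a basic solution $z$ after at most $33K(z)$ calls of Procedure P. Each call satisfies the hypotheses of Lemma 3.*

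*Proof.* Now $z^*_{A'}=0$, so $H_Az_A^*=q$. Let $J$ be any maximal independent subset of $A$. Numbering $J$ first and using Lemma 1(i), we extend it to a complementary basis. So the coefficients that express the columns of $H_A$ in terms of $H_J$ have modulus at most $\rho$. In particular, in a *circuit*, that is, a nonzero vector of $\ker H_A$ with minimal support, the moduli of the nonzero entries differ by a factor of at most $\rho$.

Consider an execution of Step 5 with $\nu>0$. By Carathéodory's theorem, $z_A^*-\zeta$ is a sum of at most $n$ circuits whose signs agree with its own. Scale each circuit down, if necessary, to maximum norm $\rho\nu$, and let $g$ be the new sum. The nonzero entries of a scaled circuit have modulus at least $\nu$.

If $z_j^*>\zeta_j$, it follows that $g_j=z_j^*-\zeta_j$ or $g_j\ge\nu$. Otherwise $g_j\ge z_j^*-\zeta_j$. Thus $\zeta+g\ge0$, and also $\|g\|_\infty\le\lambda\nu$. Hence $f_A+g/\varepsilon\ge0$. The first diagonal block of $T^\circ$ has kernel $\ker H_A$, and $\|f\|_\infty\le\lambda^3$. So Lemma 3 applies, and (7) gives

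$$\tilde\zeta\ge0,\qquad H_A\tilde\zeta=q+\varepsilon H_Ae,\qquad\|\tilde\zeta-\zeta\|_\infty\le2\lambda^{29}\nu.$$

Each move in Step 6 changes any coordinate by at most $2\rho\lambda^{29}\nu$. At the end, $\tilde\zeta$ is nonnegative and supported on the new $J$. So the next vector $\zeta^+$ differs from it by at most $n\rho\varepsilon$ in each coordinate. Therefore

$$\zeta^+\ge-(\nu/\lambda)e,\qquad\|\zeta^+-\zeta\|_\infty\le\lambda^{30}\nu/2.$$

There are finitely many sets $J$, so the process stops, at a basic solution $z$. Summing the last bound gives $\|z_A-\zeta\|_\infty\le\lambda^{30}\nu$ at every call. Expressing $\zeta_J$ in terms of $z_A\ge0$ gives $\nu\le\lambda\max_{j\in A\setminus J}z_j$. Since $\zeta$ vanishes outside $J$, some entry of $z$ lies in $[\nu/\lambda,\lambda^{30}\nu]$. As $\nu$ falls by a factor of at least $\lambda$ between calls, each interval counted in $K(z)$ accounts for at most 33 calls. ∎

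*Proof of Theorem 1.* By Lemmas 5–7, the algorithm returns a basic solution $z$. The algorithm does not depend on $z^*$, so we may apply Lemma 6 with $z^*=z$. Procedure P is therefore called at most $2(12K+1)+33K$ times. By Lemma 3, each call takes $O(N\log\lambda)$ iterations. ∎

Lemmas 5–7 use Procedure P only through (7). Any faster method that achieves (7) can be substituted, with the same bound on the number of calls.

## 4. The Total Computational Complexity

We now specify the vector $d$ in P1, using the partial updating of Karmarkar [9]. The tolerance $\eta$ is of order $(\kappa+1)^{-1/2}$, rather than a constant as in [16].

**The Rank-One Updating.** At the start of Procedure P, set $d=\sqrt{\hat x/\hat s}$ and invert $\hat M+\mathrm{diag}(d^{-2})$. In each later execution of P1, reset $d_i:=\sqrt{\hat x_i/\hat s_i}$ only where the required inequality fails. After each reset, update the inverse by the Sherman–Morrison formula. By (5), the matrix is nonsingular for every $d>0$.

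**Theorem 2.** *Under the assumptions of Theorem 1, the algorithm with rank-one updating uses $O((\kappa+1)n^3(K+1)\log\lambda)$ operations.*

*Proof.* Outside Procedure P, the work is $O(n^3)$ per call. Within a call, each corrector and each reset costs $O(n^2)$.

By (9), one iteration changes $u$ and $\xi$ by $O(h\delta)$ in the Euclidean norm, and both stay within a small constant of $0$ and $e$ in each coordinate. So it changes $\log(\hat x/\hat s)$ by $O(\sqrt n\,h\delta)$ in the $\ell_1$-norm. A coordinate of this vector must move by more than $\log(1+\eta)$ before each reset. There are $O(\sqrt n\,\delta^{-1}\log\lambda)$ iterations, so the number of resets is

$$O(nh\eta^{-1}\log\lambda)=O((\kappa+1)n\log\lambda).$$

The number of correctors is $O(rN\log\lambda)=O((\kappa+1)\sqrt n\log\lambda)$. Thus a call costs $O((\kappa+1)n^3\log\lambda)$, and Theorem 1 completes the proof. ∎

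It remains to replace $\bar\omega$ by $\omega^*$.

**Theorem 3.** *Let $M$ be a $P_*(\kappa)$-matrix with $\kappa$ known, and let (1) be feasible. Put $\Lambda=n\log(2n(\kappa+1)\omega^*)$. Without knowledge of $\omega^*$, an exact solution can be found in $O(N\Lambda)$ iterations and $O((\kappa+1)n^3\Lambda)$ operations.*

The proof needs a scaling lemma. Shortest paths were used in [3] for the analogous scaling of $\chi$.

**Lemma 8.** *A positive diagonal $D$ with $\omega(DMD)\le(\omega^*)^6$ can be found in $O(n^2)$ operations.*

*Proof.* Join $i\ne j$ by an edge if $M_{ij}\ne0$ or $M_{ji}\ne0$. If $M_{ii}=0$ and $ij$ is an edge, then $M_{ij}M_{ji}<0$. This follows from the $P_*(\kappa)$ inequality for $e_i+\tau e_j$ with small $\tau$ of either sign.

Take as roots all $i$ with $M_{ii}>0$, together with one vertex in each component whose diagonal is zero. Grow a breadth-first forest from the roots. Choose $D$ so that $S=DMD$ has all its positive diagonal entries equal to 1, and $S_{ij}S_{ji}=-1$ on the forest edges.

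In a component with zero diagonal this leaves one free parameter, which scales even and odd depths reciprocally. If such a component is not bipartite, it has an edge between two vertices of equal depth. Use the parameter to make $S_{ij}S_{ji}=-1$ on one such edge too.

Let $E$ be any positive diagonal matrix. Put $\ell_i=\log E_{ii}^2$ and $t=\log\omega(ESE)$. If $\det S_{II}=\det S_{JJ}=1$ and $|I\triangle J|\le2$, then

$$\Big|\sum_{i\in I}\ell_i-\sum_{i\in J}\ell_i\Big|\le t. \tag{15}$$

Let $i_0,\dots,i_k$ be a forest path from a root. It is a shortest path, so its principal submatrix is tridiagonal. Only $i_0$ can carry a nonzero diagonal entry.

If $S_{i_0i_0}=1$, all leading minors of this submatrix equal 1. Then (15) gives $|\ell_{i_k}|\le t$.

If $S_{i_0i_0}=0$, every subpath with an even number of vertices has minor 1. For odd $k$, compare the whole path with its interior. For even $k$, compare the two subpaths that omit one end. In both cases

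$$|\ell_{i_k}-(-1)^k\ell_{i_0}|\le t.$$

In a non-bipartite component, (15) for the extra edge and the empty set now gives $|\ell_{i_0}|\le3t/2$. In a bipartite component, subtracting $(-1)^k\ell_{i_0}$ from $\ell$ at depth $k$ does not change $ESE$, so we may take $\ell_{i_0}=0$.

Thus $\|\ell\|_\infty\le5t/2$, and $\log\omega(S)\le t+2\|\ell\|_\infty\le6t$. Take the infimum over $E$. ∎

*Proof of Theorem 3.* Replace $(M,q)$ by $(DMD,Dq)$, with $D$ from Lemma 8. This is an equivalent LCP with a $P_*(\kappa)$-matrix. Let $\lambda_0=16nh^2$. For $j=0,1,\dots$ run the algorithm with $\bar\omega=\lambda_0^{2^j-1}$, so that $\lambda=\lambda_0^{2^j}$. Abandon a run if it meets an undefined operation, exceeds the bounds of Theorems 1 and 2 with $K=n$, or returns a vector that is not a solution.

The first run with $\bar\omega\ge(\omega^*)^6$ succeeds, and it has $\lambda\le\lambda_0^2(\omega^*)^{12}$. The cost bounds of successive runs double, so their sum is at most twice the last one. ∎

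Finally, suppose that the data are rational of size $L$. The moduli of all nonzero minors of $[M\ \ q]$ lie between $2^{-O(L)}$ and $2^{O(L)}$. Hence so do the positive entries of every basic solution. We may take $\bar\omega=2^{O(L)}$, and then $K\le2+O(L)/\log\lambda$. Consequently

$$(K+1)\log\lambda=O(L+\log(\kappa+1)).$$

If $\kappa$ is the least valid parameter, then $\log(\kappa+1)=O(L)$ by [6]. Theorems 1 and 2 then give $O(NL)$ iterations and $O((\kappa+1)n^3L)$ operations, while Theorem 3 bounds the work independently of $q$.
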